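# Identifying Conditional Path-Specific Effects Under General Independence Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malinsky, Shpitser and Richardson gave an algorithm for identifying conditional path-specific effects which is complete for the functional causal model of a graph. That model, which also underlies later complete algorithms for nested counterfactuals, asserts many cross-world independences, and an analyst may be prepared to defend only some of them. In this paper we give a complete algorithm that takes the independence assumptions as part of its input. They may be any list of unconditional independences among one-step-ahead potential outcomes, subject to a regularity condition on the regimes that supply the data. This covers every such model between the single-world and functional models of a mixed graph, patterns of confounding that no graph represents, and every such model on a transitively closed graph. Completeness for the functional model is a special case. As a consequence, we determine exactly which cross-world independences each conditional path-specific effect requires.

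## 1 Introduction

Path-specific effects (PSEs) measure the influence of a treatment along chosen causal pathways [1, 13, 20]. Their conditional versions do so within a subpopulation, which may be defined by variables that respond to treatment. Building on the theory of conditional interventions [21, 24], Malinsky, Shpitser and Richardson [12, Theorem 3] proved that their PS-IDC algorithm is complete for edge consistent conditional PSEs. Later work has allowed general nested counterfactuals and experimental data [3], supplied strictly positive counterexamples for conditional interventions [11], and admitted counterfactual data [15]. All of this work assumes the functional causal model, in which the disturbances of different structural equations are independent.

The functional model relates potential outcomes that never occur together, and these cross-world assumptions are the contested part of mediation analysis [18]. The single-world (FFRCISTG) model omits them [17, 18]. The two models are compared in [23] for unconditional responses without hidden variables. Conditional distributions within one intervention are treated under the single-world model in [22], and [19] replaces cross-world assumptions by assumptions about an expanded graph. To our knowledge, no complete criterion is available for an analyst who accepts some cross-world independences and rejects others, or who accepts that certain disturbances are independent in pairs but not jointly.

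We give such a criterion, and an algorithm that implements it. The data may come from any collection of observational or interventional regimes, including individual trial arms that intervene on edges. Completeness holds for all prescribed finite state spaces and for each value of the conditioning variables. When the algorithm fails, identification fails at almost every strictly positive law in the model. A companion algebraic test decides identification of every other conditional counterfactual probability, including PSEs that are not edge consistent.

Several earlier ideas enter the argument. The structure of unconditional independence comes from [10], and parameterizations by marginal probabilities from [2, 4, 14]. Our reachable sets extend those of [16, 25], and our treatment of conditioning follows [3, 24]. The main step, related to the nested Markov parameterization [7], is to choose coordinates for the whole counterfactual law so that the data reveal some coordinates and say nothing locally about the others. Completeness then becomes a question about common factors of polynomials.

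We first describe independence models and locate the graphical models among them. We then determine what data reveal about such a model. Last, we present the algorithm, derive its consequences for cross-world assumptions, and give examples. Two longer proofs are in the Supplement.

## 2 Potential Outcomes and Independence Models

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, numbered so that parents precede children. Each vertex $i$ has a finite state space $\mathfrak X_i$ with at least two elements, and a one-step-ahead potential outcome $V_i(\mathrm{pa}_i)$ for each value $\mathrm{pa}_i$ of its parents $\mathrm{Pa}_i$. Write $\mathbb V_i$ for the set of these, and $\mathbb V_T=\bigcup_{i\in T}\mathbb V_i$. Every other potential outcome, nested or not, is a function of $\mathbb V=\mathbb V_V$ by recursive substitution. A joint value of a set $B\subseteq\mathbb V$ is a *cell* of $B$.

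A *statement* has the form $B_1\perp\!\!\!\perp B_2$, with $B_1,B_2$ disjoint subsets of $\mathbb V$. Mutual independence of several sets is a conjunction of statements. For a list $\mathcal A$ of statements, the *independence model* $\mathcal M(\mathcal A)$ consists of all laws of $\mathbb V$ that satisfy them.

The statement $B_1\perp\!\!\!\perp B_2$ *splits* $B$ if $B\subseteq B_1\cup B_2$ and $B$ meets both sides. A nonempty set is *connected* if no statement of $\mathcal A$ splits it. Two intersecting connected sets have a connected union, since a statement covering the union must put both sets on the same side. Hence the maximal connected subsets of $B$ partition $B$. We call them its *components*, written $\mathcal C(B)$.

**Proposition 1 (factorization).** *A law $p$ belongs to $\mathcal M(\mathcal A)$ if and only if, for all $B\subseteq\mathbb V$ and all cells $b$,*
$$p(B=b)=\prod_{C\in\mathcal C(B)}p(C=b_C).\tag{1}$$

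*Proof:* Split $B$ by a statement of $\mathcal A$, and continue with the pieces for as long as possible. No step separates a connected subset, and the final pieces are connected, so they are the components. If $p\in\mathcal M(\mathcal A)$, each step factorizes the probability. Conversely, if $B_1\perp\!\!\!\perp B_2$ is in $\mathcal A$, then $\mathcal C(B_1\cup B_2)=\mathcal C(B_1)\cup\mathcal C(B_2)$, so (1) implies the statement. □

This splitting procedure, due to [10], computes components in time polynomial in $|B|$ and the length of $\mathcal A$.

For every connected $C$ and every $X\in C$, choose a *reference state* $*_{C,X}$ of $X$. It will matter that this state may depend on $C$. A cell of $C$ is *basic* if it avoids all these reference states. The *coordinates* of a law are
$$\theta_{C,c}=p(C=c),\qquad C\text{ connected},\ c\text{ basic}.$$
Let $d$ be their number.

**Proposition 2 (coordinates).** *There are polynomials $p_\theta(B=b)$ in $\theta\in\mathbb R^d$ with the following properties.*

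*(a) Each law in $\mathcal M(\mathcal A)$ equals $p_\theta$ at its own coordinates. Conversely, if $p_\theta$ is nonnegative, it is a law in $\mathcal M(\mathcal A)$ with coordinates $\theta$.*

*(b) Each monomial of $p_\theta(B=b)$ is a product of coordinates of disjoint subsets of $B$. Call the union of these subsets its support. The terms with support $B$ sum to $\prod_{C\in\mathcal C(B)}\ell_{C,b_C}$, where $\ell_{C,c}$ is a nonzero linear form in the coordinates of $C$.*

*Proof:* We construct signed measures $p_\theta(B=\cdot)$, compatible under marginalization, by induction on $|B|$. The empty set has mass one.

If $B$ is not connected, use (1) as the definition. Summing out $X$ in a component $C$ gives the measure already defined for $B\setminus\{X\}$. Indeed, the components of that set are those of $C\setminus\{X\}$ together with the other components of $B$.

Now let $C$ be connected. Consider the indicators $1[B=b]$, where $B\subseteq C$ and $b$ avoids the states $*_{C,X}$. They form a basis for the functions of $C$, being the tensor products of the bases $\{1\}\cup\{1[X=x]:x\ne *_{C,X}\}$. Define the measure on $C$ by giving $1[B=b]$ the integral $\theta_{C,b}$ if $B=C$, and $p_\theta(B=b)$ otherwise. For $B\subsetneq C$, the basis elements indexed by subsets of $B$ span all functions of $B$, so the new measure has the required margins.

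For a law in the model, both steps are forced. Together with Proposition 1, this proves (a).

For (b) with $C$ connected, expand $1[C=c]$ using
$$1[X=*_{C,X}]=1-\sum_{x\neq *_{C,X}}1[X=x].\tag{2}$$
The result is, up to sign, a nonempty sum of indicators of basic cells, plus indicators involving proper subsets of $C$. Apply the induction hypothesis to the latter. For other sets, (b) follows from (1). □

Thus the strictly positive laws in the model correspond to an open set $\Theta_+\subseteq\mathbb R^d$. It is nonempty because the uniform law satisfies every statement. "Almost every" will refer to Lebesgue measure on $\Theta_+$.

**Corollary 1.** *A connected set has no partition into two nonempty parts that are independent throughout $\mathcal M(\mathcal A)$. In particular, if $\mathcal M(\mathcal A)\subseteq\mathcal M(\mathcal A')$, every set connected for $\mathcal A$ is connected for $\mathcal A'$.*

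*Proof:* Such a partition of $C$ would express $\theta_{C,c}$ as a polynomial in other coordinates on the open set $\Theta_+$. □

## 3 Graphical Models as Independence Models

For $v\in\mathfrak X_V$ and $T\subseteq V$, let $F^v_T=\{V_i(v_{\mathrm{Pa}_i}):i\in T\}$. Sets of this form are *single-world*, and all other subsets of $\mathbb V$ are *cross-world*.

Add bidirected edges to $\mathcal G$ to obtain an acyclic directed mixed graph (ADMG). Letting $S,T$ range over disjoint vertex sets with no bidirected edge between them, define
$$\mathcal A_f=\{\mathbb V_S\perp\!\!\!\perp\mathbb V_T\},\qquad \mathcal A_s=\{F^v_S\perp\!\!\!\perp F^v_T: v\in\mathfrak X_V\}.$$
We call $\mathcal M(\mathcal A_f)$ the *functional model* and $\mathcal M(\mathcal A_s)$ the *single-world model* of the ADMG; for the latter see also [26]. Without bidirected edges they are the functional model and the FFRCISTG of [12].

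Under $\mathcal A_f$, a set is connected exactly when its vertices induce a connected bidirected graph. Under $\mathcal A_s$ the same rule applies to single-world sets, while every cross-world set is connected. By Corollary 1, all independence models between these two have the same connected single-world sets.

The model used in [12] has explicit hidden variables with unrestricted state spaces. It can be smaller than $\mathcal M(\mathcal A_f)$, because hidden variables also impose inequalities [8]. The following instance of a principle due to Evans [6] will show that this makes no difference to identification. The Supplement contains a direct proof.

**Proposition 3 (hidden variables).** *The laws of $\mathbb V$ induced by the functional model of a hidden variable DAG with latent projection $\mathcal G$ lie in $\mathcal M(\mathcal A_f)$. They include $p_\theta$ for all $\theta$ in a nonempty open subset of $\Theta_+$.*

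## 4 Regimes and the Coordinates They Reveal

A *regime* $\rho=(S,\eta)$ consists of a set $S\subseteq V$ and a value $\eta_{ji}\in\mathfrak X_j$ for each edge $j\to i$ with $j\notin S$ and $i\in S$. Different edges out of $j$ may carry different values. The responses $S(\eta)$ are defined by recursive substitution within $S$. For $s\in\mathfrak X_S$ and $T\subseteq S$, put
$$F^{\rho,s}_T=\{V_i(s_{\mathrm{Pa}_i\cap S},(\eta_{ji})_{j\in\mathrm{Pa}_i\setminus S}):i\in T\},\qquad q^\rho_T(s)=p(F^{\rho,s}_T=s_T).$$
If $T$ is ancestral in the induced graph $\mathcal G_S$, then $q^\rho_T(s)=p(T(\eta)=s_T)$.

The *data* are the laws of $S(\eta)$ for the regimes in a collection $\mathcal R$, and are assumed strictly positive. Observational data correspond to the single regime with $S=V$. A conditional probability is *identified* if any two laws in $\mathcal M(\mathcal A)$ with the same data give it the same value, whenever both give the conditioning event positive probability.

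Fix $(\rho,s)$. The components of $F^{\rho,s}_T$ partition $T$ into *blocks*. A *sink* of $T$ is a vertex of $T$ with no child in $T$. We say that $T$ is *reachable* at $(\rho,s)$ if it can be obtained from $S$ by repeatedly deleting either a sink or a union of blocks of the current set.

**Proposition 4 (reachability).** *Fix $(\rho,s)$.*

*(a) Every ancestral set $U$ of $\mathcal G_S$ is reachable, and every reachable $T\subseteq U$ can be obtained by deletions starting from $U$.*

*(b) If $F^{\rho,s}_D$ is connected, then $D$ is reachable if and only if there is no $T\supsetneq D$ with $F^{\rho,s}_T$ connected and all sinks of $T$ in $D$. This can be decided with $O(n)$ component computations.*

*Proof:* (a) The vertices of $S\setminus U$ can be deleted as sinks in decreasing order. For the second claim, intersect each set in a deletion sequence for $T$ with $U$. A sink that lies in $U$ remains a sink, and a union of blocks restricts to a union of blocks.

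(b) If such a $T$ exists, any deletion from a superset of $T$ that retains $D$ also retains $T$, so $D$ is not reachable. Conversely, start from $S$ and delete sinks outside $D$ and blocks disjoint from $D$ for as long as possible. The process ends at $D$ or at such a set $T$. □

For a graphical model, the obstruction in (b) is a hedge, and the connected reachable sets of the observational regime are the *intrinsic* sets of [16].

We call $(\mathcal A,\mathcal R)$ **regular** if, for every $\rho\in\mathcal R$, a set $T$ that is reachable at $(\rho,s)$ remains reachable when $s$ is changed at a sink of $T$. For observational data, this condition concerns only the single-world consequences of $\mathcal A$.

**Proposition 5 (regularity).** *The pair $(\mathcal A,\mathcal R)$ is regular in each of the following cases.*

*(a) For each $\rho\in\mathcal R$ and each $T$, whether $F^{\rho,s}_T$ is connected does not depend on $s$.*

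*(b) The DAG $\mathcal G$ is transitively closed, with $\mathcal A$ and $\mathcal R$ arbitrary.*

*Proof:* In case (a), reachability does not depend on $s$. In case (b), let $U$ be the set of ancestors of $T$ in $\mathcal G_S$, including $T$. By transitivity, a sink of $T$ has no child in $U$. Changing its value therefore leaves $F^{\rho,s}_U$ unchanged, and Proposition 4(a) applies. □

With observational data, case (a) includes every independence model between $\mathcal M(\mathcal A_f)$ and $\mathcal M(\mathcal A_s)$. With arbitrary $\mathcal R$, it includes every *symmetric* model, meaning one whose connected sets are preserved when the values of any variable are permuted in the arguments of the potential outcomes. Examples are $\mathcal A_s$, $\mathcal A_f$, and any list of statements of the form $\mathbb V_S\perp\!\!\!\perp\mathbb V_T$, whether or not it comes from a graph. Case (b) includes the complete DAG, in which no exclusion restrictions are assumed.

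From now on we assume regularity. A cell of $C=F^{\rho,s}_T$ is *consistent* if it agrees with $s$ at every vertex of $T$ that is not a sink. This notion depends only on $C$, because the value of such a vertex appears as an argument of its children. For every connected set of this form, we choose the reference state of each non-sink to *differ* from its consistent value. All other reference states are arbitrary.

A connected set is *visible* if it equals $F^{\rho,s}_T$ for some $\rho\in\mathcal R$ and some $T$ reachable at $(\rho,s)$. A coordinate $\theta_{C,c}$ is *visible* if $C$ is visible and $c$ is consistent, and is *free* otherwise. We write $\theta=(\alpha,\beta)$, with $\alpha$ visible and $\beta$ free.

**Proposition 6 (what the data determine).** *If $\rho\in\mathcal R$ and $T$ is reachable at $(\rho,s)$, then $q^\rho_T(s)$ is both a rational function of the data and a polynomial in $\alpha$. Consequently, two laws in $\mathcal M(\mathcal A)$ with positive data have the same data if and only if they have the same $\alpha$.*

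*Proof:* Drop $\rho$ from the notation. Note that $q_\emptyset=1$ and $q_T(s)\ge q_S(s)>0$.

For the first claim we treat all $s$ together, by induction on $m=\max T$ and, for fixed $m$, by downward induction on $|T|$. Let $U=S\cap\{1,\dots,m\}$. If $T=U$, then $q_T$ is a margin of the data. Otherwise, by Proposition 4(a), $T$ arises by one deletion from a reachable set $T'$ with $T\subsetneq T'\subseteq U$. According as a sink $i$ or a union of blocks $E$ was deleted,
$$q_T(s)=\sum_{s_i}q_{T'}(s)\qquad\text{or}\qquad q_T(s)=\frac{q_{T'}(s)}{q_E(s)}.\tag{3}$$
In the sum, regularity makes $T'$ reachable at every term. In the quotient, $E$ is reachable from $T'$ and $\max E<m$. The induction hypothesis covers all the terms.

For the second claim we use induction on $|T|$. If $T$ has several blocks, each is reachable, and we apply (1). Suppose $C=F^s_T$ is connected. By our choice of reference states, $s_T$ takes reference states only at sinks. Expand these by (2). Each resulting term is, up to sign, a visible coordinate of $C$ or a quantity $q_{T\setminus J}(s')$. Here $J$ is a nonempty set of sinks of $T$, and $s'$ differs from $s$ only at sinks of $T$. By regularity $T$ is reachable at $s'$, hence so is $T\setminus J$, and the induction hypothesis applies.

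Finally, the data consist of the numbers $q_S(s)$. By regularity, every visible coordinate has the form $q_T(s)$ with $T$ reachable at $s$. Thus the data and $\alpha$ determine each other. □

This yields a complete test for any conditional counterfactual probability.

**Theorem 1.** *Let $(\mathcal A,\mathcal R)$ be regular, and let $E$ and $E'\neq\emptyset$ be events determined by $\mathbb V$. Put $N=p_\theta(E\cap E')$ and $Z=p_\theta(E')$. Then $p(E\mid E')$ is identified if and only if the rational function $N/Z$ does not depend on $\beta$, that is,*
$$N(\alpha,\beta)Z(\alpha,\beta')=N(\alpha,\beta')Z(\alpha,\beta)\tag{4}$$
*as polynomials. If (4) fails, then for almost every $\theta\in\Theta_+$ there are strictly positive laws in the model, arbitrarily close to $p_\theta$, with the same data and a different value of $p(E\mid E')$.*

*Proof:* If (4) holds, Proposition 6 shows that $p(E\mid E')$ is identified. It equals $N(\alpha,\beta')/Z(\alpha,\beta')$ for any $\beta'$ that makes the denominator nonzero.

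If (4) fails, the derivative of $N/Z$ in some free coordinate is a nonzero rational function, and so is nonzero almost everywhere on $\Theta_+$. At such a point, a small change in that coordinate stays in $\Theta_+$, preserves the data, and changes $N/Z$. □

The counterexamples occur in every nonempty open subset of $\Theta_+$. By Proposition 3, the hidden variable model of [12] therefore identifies exactly the same conditional probabilities as $\mathcal M(\mathcal A_f)$.

## 5 A Complete Algorithm for Conditional PSEs

Theorem 1 applies to PSEs along any set of paths, but the polynomials in (4) may be very large. For the queries considered in [12] we now replace that test by a combinatorial one.

Let $A$ be a set of treatments, and let $\eta$ assign a value to each edge from $A$ to $V\setminus A$. An edge consistent counterfactual $V(\pi,a,a')$ is the response to such an assignment: edges on the paths in $\pi$ carry $a$, and the remaining edges carry $a'$ [12, Section 5]. Our target is the distribution
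$$p(Y(\eta)\mid W(\eta)=w),\tag{5}$$
where $Y\ne\emptyset$ and $W$ are disjoint subsets of $V\setminus A$.

Let $R$ be the set of ancestors of $Y\cup W$ in $\mathcal G_{V\setminus A}$, including $Y\cup W$, and let $\Omega=\{r\in\mathfrak X_R:r_W=w\}$. For the regime $(R,\eta)$ we write simply $F^r_T$ and $q_T(r)$. Let $K$ be the smallest subset of $R$ that contains $Y$ and satisfies:

* **(K1)** Each edge $j\to i$ of $\mathcal G_R$ with $j\notin W$ has both endpoints or neither in $K$.
* **(K2)** For every $r\in\Omega$, the set $K$ is a union of blocks of $R$ at $r$.

To compute $K$, link the endpoints of the edges in (K1), link vertices that share a block at some $r\in\Omega$, and take everything joined to $Y$. By (K1), $F^r_K$ depends on $r\in\Omega$ only through $r_K$. For each value $y$, define
$$N_y=\sum_{r_K}q_K(r)=\sum_{r_K}\ \prod_{D}q_D(r).\tag{6}$$
The sum is over values $r_K$ that agree with $y$ and $w$, and the product is over the blocks $D\subseteq K$ at $r$.

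> **Algorithm 1**
>
> **Input:** query $(Y,W,w,\eta)$, DAG $\mathcal G$, regular pair $(\mathcal A,\mathcal R)$
> **Output:** the distribution (5), or FAIL
>
> 1. Compute $R$, $\Omega$ and $K$.
> 2. **for** each $r\in\Omega$ and each block $D\subseteq K$ at $r$:
>    search for $\rho\in\mathcal R$ and $s$ with $F^{\rho,s}_D=F^r_D$, $s_D=r_D$, and $D$ reachable at $(\rho,s)$;
>    **if** there are none, **return** FAIL;
>    **else** compute $q_D(r)=q^\rho_D(s)$ from the data by (3).
> 3. **return** $N_y/\sum_{y'}N_{y'}$, with $N_y$ given by (6).

The cell $r_D$ of $F^r_D$ is consistent. By regularity, the search in step 2 therefore succeeds exactly when $F^r_D$ is visible.

**Theorem 2.** *For every regular pair $(\mathcal A,\mathcal R)$, the distribution (5) is identified in $\mathcal M(\mathcal A)$ if and only if $F^r_D$ is visible for every $r\in\Omega$ and every block $D\subseteq K$ at $r$. Algorithm 1 returns this distribution whenever it is identified. When the algorithm fails, identification fails at almost every strictly positive law of the model.*

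*Proof:* By (K2) and Proposition 1, $q_R(r)=q_K(r)\,q_{R\setminus K}(r)$. By (K1), these factors depend on $r\in\Omega$ only through $r_K$ and $r_{R\setminus K}$, respectively. Summing gives
$$p(Y(\eta)=y,W(\eta)=w)=N_y\,M,$$
where $M$ does not depend on $y$. Whenever (5) is defined, it therefore equals $N_y/\sum_{y'}N_{y'}$. If all the sets $F^r_D$ are visible, Proposition 6 expresses this ratio in terms of the data. The converse is proved in the Supplement, and the last claim then follows from Theorem 1. □

Deciding whether the algorithm succeeds takes time polynomial in $|\mathfrak X_V|$, $|\mathcal R|$ and the length of $\mathcal A$. For a symmetric model with observational data, there is no need to enumerate values. Relabeling states preserves blocks and visibility, so one $r$ suffices, together with one compatible $s$ per block. The decision then requires $O(n^2)$ component computations on sets of size at most $n$.

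We can now say which cross-world assumptions a conditional PSE needs. Let $\mathcal G$ be an ADMG. Let $K_0$ consist of the vertices joined to $Y$ by a path in $\mathcal G_R$ that uses no directed edge out of $W$; the path may use edges of either kind, in either direction. Let $D_1,\dots,D_k$ be the districts (bidirected components) of $\mathcal G_{K_0}$.

**Corollary 2.** *Suppose $\mathcal M(\mathcal A_f)\subseteq\mathcal M(\mathcal A)\subseteq\mathcal M(\mathcal A_s)$. Then (5) is identified from observational data in $\mathcal M(\mathcal A)$ if and only if both of the following hold.*

*(i) Each $D_l$ is intrinsic, and all edges from any one treatment into $D_l$ carry the same value.*

*(ii) For every $r\in\Omega$, the sets $F^r_{D_1},\dots,F^r_{D_k},F^r_{R\setminus K_0}$ are mutually independent throughout $\mathcal M(\mathcal A)$.*

*Proof:* The pair is regular, and the visible sets are the single-world sets $F^v_D$ with $D$ intrinsic. Thus (i) says that every $F^r_{D_l}$ is visible. By Corollary 1, each district of $\mathcal G_R$ lies within a block, so $K\supseteq K_0$.

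If (ii) holds, Corollary 1 shows that each $D_l$ is a block at every $r$. Then $K=K_0$, and (i) gives identification. Conversely, suppose (5) is identified. Every block in $K$ then corresponds to a visible set, so it is connected by bidirected edges and must be a district of $\mathcal G_R$. Hence each $D_l$ is a block with $F^r_{D_l}$ visible. This gives (i), and (1) gives (ii). □

So when (i) holds, the statements in (ii) are the unique weakest addition to the single-world model, within this class, that identifies the effect.

In the functional model, (ii) is automatic. What remains is the absence of hedges and recanting districts in $K_0$. This recovers the solution of the problem in [12], with strictly positive counterexamples on any prescribed state spaces.

In the single-world model, every cross-world set is connected. Identification then requires, in addition to (i), exactly that all edges from any one treatment into the whole of $R$ carry the same value.

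As an example, consider the DAG with edges $W\to A\to M\to Y$ and $A\to Y$, and fix $a\neq a'$. Add to the single-world model the usual mediation assumption $Y(a,m)\perp\!\!\!\perp M(a')$ for all $m$. Then $p(Y(a,M(a')))$ is identified by $\sum_m p(Y\mid a,m)\,p(m\mid a')$. However, no statement splits the cross-world set $\{W,M(a'),Y(a,m)\}$, so $p(Y(a,M(a'))\mid W=w)$ is not identified. In the functional model these two distributions are equal.

Theorem 2 also identifies effects that cannot be obtained by weakening the assumptions to a graph. Take $A_1\to Y_1$ and $A_2\to Y_2$, and assume only
$$\mathbb V_{A_1}\perp\!\!\!\perp\mathbb V_{Y_1},\qquad \mathbb V_{A_2}\perp\!\!\!\perp\mathbb V_{Y_2},\qquad \mathbb V_{Y_1}\perp\!\!\!\perp\mathbb V_{Y_2}.$$
Algorithm 1 returns $p(Y_1(a_1),Y_2(a_2))=p(Y_1\mid a_1)\,p(Y_2\mid a_2)$. An ADMG whose statements follow from these must contain the other three bidirected edges. To avoid a hedge, it must then omit the edges between all three displayed pairs. But it would then assert $\mathbb V_{Y_1}\perp\!\!\!\perp\mathbb V_{\{A_1,Y_2\}}$, which by Corollary 1 does not follow.

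Assumptions stated within levels of a baseline covariate can also be accommodated. Suppose vertex $1$ is a parent of all others, and belongs to $S$ in every data regime and in the query regime. Let $\mathbb V^c$ contain the potential outcomes with argument $V_1=c$, and consider assumptions $B_1\perp\!\!\!\perp B_2\mid V_1=c$ with $B_1,B_2\subseteq\mathbb V^c$. Replacing a law $p$ by $p(V_1)\prod_c p(\mathbb V^c\mid V_1=c)$ preserves these assumptions, the data and the query. We may therefore drop the conditioning and add mutual independence of $V_1$ and the sets $\mathbb V^c$, without changing what is identified.

## 6 Conclusion

We have extended complete identification of conditional path-specific effects from the functional model of a graph to all regular independence models. The resulting criterion separates what the data supply from what must be assumed across worlds. It does not cover general conditional independence assumptions, or value-specific assumptions that violate regularity. An example in the Supplement shows that regularity cannot simply be omitted from our theorems.

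## Supplement

### Necessity in Theorem 2

We regard the $N_y$ of (6) as polynomials in $\theta$. They are nonzero, being positive on $\Theta_+$. We use repeatedly that every vertex in $K\setminus(Y\cup W)$ has a child in $K$: it has a child in $R$ by the definition of $R$, and (K1) applies.

**Proposition 7 (no cancellation).** *For every $r\in\Omega$ and every block $D\subseteq K$ at $r$, some coordinate of $F^r_D$ occurs in $N_{r_Y}$.*

*Proof:* Two distinct summation indices in $N_{r_Y}$ differ at a vertex of $K\setminus(Y\cup W)$. That vertex has a child in $K$, so the two indices give distinct sets $F_K$, both of size $|K|$. By Proposition 2(b), monomials with support $F^r_K$ can therefore come only from the summand $q_K(r)$. These terms sum to the nonzero polynomial $\prod_D\ell_{F^r_D,r_D}$, which involves a coordinate of every $F^r_D$. □

**Proposition 8 (no common factor).** *The polynomials $N_y$, $y\in\mathfrak X_Y$, have no nonconstant common factor.*

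*Proof:* Suppose $N_y=HG_y$ for all $y$, with $H$ nonconstant. We find a proper subset of $K$ that contains $Y$ and satisfies (K1) and (K2), contradicting minimality.

For a vertex $i$, give $\theta_{C,c}$ weight one if $C$ meets $\mathbb V_i$, and weight zero otherwise. The resulting degree $\deg_i$ is additive on products of nonzero polynomials. Each $F^r_K$ contains one potential outcome per vertex of $K$. Hence Proposition 2(b) gives $\deg_iN_y\le1$ for $i\in K$, and $\deg_iN_y=0$ for $i\notin K$.

Put $L=\{i:\deg_iH=1\}$, a nonempty subset of $K$. Every coordinate occurring in $H$ belongs to a subset of $\mathbb V_L$. Every coordinate occurring in any $G_y$ belongs to a subset of $\mathbb V_{K\setminus L}$. By Proposition 7, each block in $K$, at every $r\in\Omega$, lies inside $L$ or inside $K\setminus L$. Thus $K\setminus L$ satisfies (K2).

We next evaluate the polynomials at point masses, which belong to every independence model. At the point mass on an assignment $\omega$ to $\mathbb V$, the value of $H$ depends only on the restriction of $\omega$ to $\mathbb V_L$. The value of $G_y$ depends only on its restriction to $\mathbb V_{K\setminus L}$.

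For each $r\in\Omega$, choose an assignment $\omega^r$ as follows. For $i\in K$, it gives the member of $F^r_{\{i\}}$ the value $r_i$, and every other member of $\mathbb V_i$ a value different from $r_i$. Then $N_{r_Y}(\omega^r)>0$, so $H(\omega^r)$ and $G_{r_Y}(\omega^r)$ are nonzero.

Fix $j\in K\setminus W$, and take $r,r'\in\Omega$ that differ exactly at $j$. Let $\omega$ agree with $\omega^r$ on $\mathbb V_L$ and with $\omega^{r'}$ elsewhere. Then
$$N_{r'_Y}(\omega)=H(\omega^r)\,G_{r'_Y}(\omega^{r'})\ne0.$$
So there is $t\in\Omega$ with $t_Y=r'_Y$ such that $\omega$ gives $F^t_K$ the value $t_K$. Write $r^{(i)}=r$ for $i\in L$, and $r^{(i)}=r'$ for $i\in K\setminus L$. By the construction of $\omega$, for every $i\in K$,
$$t_i=r^{(i)}_i\iff t\text{ and }r^{(i)}\text{ agree on }\mathrm{Pa}_i\cap R.\tag{7}$$
Parents in $R\setminus K$ belong to $W$, where $t$, $r$ and $r'$ agree. Induction along the vertex order therefore gives $t_i=r_i=r'_i$ for all $i\in K$ with $i<j$, and then $t_j=r^{(j)}_j$.

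If $j\in Y\cap L$, this says $t_j=r_j\ne r'_j$, contradicting $t_Y=r'_Y$. Since $j$ was arbitrary, $Y\subseteq K\setminus L$.

Finally, suppose $j$ has a child $i\in K$ with exactly one of $i,j$ in $L$. Then $t_j=r^{(j)}_j\ne r^{(i)}_j$, so (7) gives $t_i\ne r_i$. Let $l$ be the largest vertex of $K$ with $t_l\ne r_l$. Since $l\ge i>j$, we have $r_l=r'_l$, and therefore $l\notin Y\cup W$. Thus $l$ has a child $l'$ in $K$. But $t_l$ differs from both $r_l$ and $r'_l$, so (7) gives $t_{l'}\ne r_{l'}$, contradicting the choice of $l$.

Hence no such edge exists for any $j\in K\setminus W$, and $K\setminus L$ satisfies (K1). □

*Proof of necessity in Theorem 2:* Suppose (5) is identified, but $F^r_D$ is not visible for some $r\in\Omega$ and some block $D\subseteq K$. Put $y_0=r_Y$. All coordinates of $F^r_D$ are free, so by Proposition 7 a free coordinate occurs in $N_{y_0}$. Let $H$ be an irreducible factor of $N_{y_0}$ in which it occurs.

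By Theorem 1, each ratio $N_y/\sum_{y'}N_{y'}$ is a rational function of $\alpha$ alone, and hence so is $N_y/N_{y_0}$. Thus $b_yN_y=a_yN_{y_0}$ for nonzero polynomials $a_y,b_y$ in $\alpha$. The polynomial $H$ involves a free coordinate, so it does not divide $b_y$. By unique factorization in $\mathbb R[\theta]$ [9], it divides $N_y$. This holds for every $y$, contradicting Proposition 8. □

### Proof of Proposition 3

In the hidden variable model, $\mathbb V_i$ is a function of the disturbance of $i$ and the disturbances of hidden vertices with a directed path to $i$ through hidden vertices. Disjoint vertex sets with no bidirected edge between them use disjoint sets of disturbances. Hence $\mathcal A_f$ holds.

Hidden variables can relay values along hidden paths [5]. For the second claim it therefore suffices to use one independent hidden variable for each bidirected edge.

Index the $d$ coordinates by $t=(C,c)$, and let $T_t$ be the vertex set of $C$. Define
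$$g_t=\prod_{X\in C}\big(1[X=c_X]-1[X=*_{C,X}]\big)=\prod_{i\in T_t}g_{t,i},$$
where $g_{t,i}$ collects the factors from $\mathbb V_i$. Each $g_{t,i}$ is bounded by one in absolute value and has mean zero under the uniform law. The $g_t$ are linearly independent. Indeed, those with different $C$ are orthogonal under the uniform law, and those with the same $C$ are tensor products of linearly independent functions.

Choose a bidirected spanning tree $\tau_t$ of $T_t$ and a root in it. For $e\in\tau_t$, let the hidden variable of $e$ include a uniform sign $u_{e,t}$, with all signs independent. Fix $0<\delta<1/d$ and let $\lambda\in(-1,1)^d$. Given the signs, draw the vectors $\mathbb V_i$ independently, with densities
$$1+\delta\sum_{t:\,i\in T_t}\lambda_{t,i}\,g_{t,i}\prod_{e\in\tau_t,\ e\ni i}u_{e,t}$$
relative to the uniform law. Here $\lambda_{t,i}=\lambda_t$ at the root of $\tau_t$, and $\lambda_{t,i}=1$ elsewhere. These densities are positive and integrate to one, so they define a functional model with hidden variables.

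Multiply the densities and average over the signs. A term survives only if, for each $t$, the set of vertices contributing the summand $t$ is empty or all of $T_t$. Otherwise some sign on $\tau_t$ appears exactly once. The resulting density of $\mathbb V$ is therefore the polynomial
$$1+\sum_t\delta^{|T_t|}\lambda_tg_t+O(\|\lambda\|^2).$$
Its derivative at $\lambda=0$ is injective. The map factors as $\lambda\mapsto\theta(\lambda)\mapsto p_{\theta(\lambda)}$, so the $d\times d$ derivative of $\theta(\lambda)$ at zero is invertible. By the inverse function theorem, the values $\theta(\lambda)$ include a nonempty open subset of $\Theta_+$. □

### A Model That Is Not Regular

Take binary variables with $C_1\to A$, $C_2\to A$ and $A\to Y$, and observational data. For $a,c\in\{0,1\}$, assume
$$A(c,c)\perp\!\!\!\perp\{C_1,C_2,Y(a)\},\qquad C_1\perp\!\!\!\perp Y(a),\qquad C_2\perp\!\!\!\perp Y(a).$$
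The set $\{C_1,C_2,Y\}$ is reachable when its sinks $C_1,C_2$ take equal values, and not otherwise. So regularity fails.

The first assumption gives
$$p(C_1=C_2=c,\,Y(a)=y)=p(C_1=C_2=c)\,p(y\mid C_1=C_2=c,A=a).$$
By the other two, the value at $c=0$ minus the value at $c=1$ equals
$$\big(p(C_1=0)-p(C_2=1)\big)\,p(Y(a)=y).$$
Thus the data determine $p(Y(a))$ at almost every law.

Nevertheless, $p(Y(0))$ is not identified. For $|\epsilon|<1$, consider the density
$$1+\epsilon\,(-1)^{Y(0)}\,1[C_1\ne C_2,\ A(C_1,C_2)=1]$$
relative to the uniform law. It does not involve $A(0,0)$, $A(1,1)$ or $Y(1)$. Under the uniform law, the indicator has mean $1/4$ given either $C_1$ or $C_2$. Hence all the assumptions hold. The observed law is uniform for every $\epsilon$, while $p(Y(0)=0)=1/2+\epsilon/8$. The dichotomy asserted in Theorems 1 and 2 therefore fails in this model.
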